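# A coefficient threshold for Branch & Cut on the random Symmetric Weight Matrix Knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Symmetric Weight Matrix Knapsack problem (SMKP) has $N$ ordered groups of $M$ items, all groups having the same weights. Heintzmann, Bendotti and Rottner solve it by Branch & Cut, using cuts with 0-1 coefficients. We ask how large the coefficients must be for cuts to change the growth of the tree. The question is answered up to constant factors for fixed $M\ge2$ and large $N$. The instances are random, with a uniform capacity, uniform integer weights in a large enough range, and values uniform within a factor $1\pm\sigma$ of the weights. Let $r=(N/\sigma)^{1/(M+1)}$ and assume $r=o(N)$. With probability arbitrarily close to 1, the smallest tree branching on variables has $\exp(\Theta(r))$ nodes. This remains true if each node receives all locally valid cuts with integer coefficients up to a small multiple of $r^M$. Coefficients up to a large multiple of $r^M$ close the gap at the root. Branching on the $M$ column sums, without cuts, takes $\Theta(r^{M-1})$ nodes.

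## 1 Introduction

Take $N$ groups, each an ordered list of $M$ items. The $j$-th item of group $i$ has value $v_{ij}$ and weight $w_j$, so the groups share their weights but not their values. A solution selects an initial segment of each group, with total weight at most $C$. Finding a solution of largest value is the Symmetric Weight Matrix Knapsack problem (SMKP). It was introduced by Heintzmann, Bendotti and Rottner [9], motivated by the scheduling of hydroelectric units.

These authors sort the facets missing from the initial formulation into two kinds. The *binary* inequalities have 0-1 coefficients. They are encoded by patterns and separated in a Branch & Cut (B&C) scheme, with large speed-ups on several instances. The *integer* inequalities have larger coefficients and are left for future work. This division raises a question: how large must the coefficients be before cuts change the growth of the tree?

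In this paper, the question is answered for fixed $M\ge2$ and $N\to\infty$, on instances with random weights, a random capacity, and random values within a factor $1\pm\sigma$ of the weights. Put $r=(N/\sigma)^{1/(M+1)}$. Assume that $r=o(N)$ and that the range of the integer weights grows faster than $r^{M-1}$. Then the following holds with probability at least $1-\varepsilon$, where $K$ and the implied constants depend only on $M$ and $\varepsilon$.

| Branching on | Cuts available at each node | Nodes of a smallest tree |
|---|---|---|
| variables | none | $\exp(\Theta(r))$ |
| variables | all, with integer coefficients up to $r^M/K$ | $\exp(\Theta(r))$ |
| variables | all, with integer coefficients up to $Kr^M$ | $1$ |
| column sums | none | $\Theta(r^{M-1})$ |

In particular, exact separation of all pattern inequalities leaves a superpolynomial tree. The whole drop, from $\exp(\Theta(r))$ nodes to one, occurs while the coefficients grow by a constant factor. Yet the column sums, which are the simplest patterns, give a polynomial tree when used for branching. These results are asymptotic and do not conflict with the experiments of [9], where $N\le30$.

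In **Section 2** the model and the main theorem are stated, and earlier work is reviewed. In **Section 3** the structure of a typical instance is described. **Section 4** deals with small coefficients, and **Section 5** with large coefficients and column sums. **Section 6** concludes. Two probabilistic estimates are proved in **Appendix A**.

## 2 The random Symmetric Weight Matrix Knapsack problem

### 2.1 Formulation and trees

Let
$$\mathcal Q=\{x\in\mathbb R^{N\times M}: 1\ge x_{i1}\ge\dots\ge x_{iM}\ge0\ \text{ for all } i\}.$$
This is a product of simplices. A vertex gives each group a *level* in $\{0,\dots,M\}$, its number of selected items. The *column sums* of $x$ form the vector $n(x)$ with $n_j(x)=\sum_i x_{ij}$. The linear relaxation of the incremental formulation of [9] is
$$\max\{v\cdot x:\ x\in\mathcal Q,\ w\cdot n(x)\le C\}.$$
Its 0-1 points are the *solutions*, and $\mathrm{OPT}$ is their largest value.

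**Definition 1** ($q$-cut). A *node* is a set of fixings $x_{ij}=0$ or $x_{ij}=1$. An inequality $c\cdot x\le c_0$ is *valid at a node* if it holds for all solutions obeying the fixings. It is a *$q$-cut* if moreover $c$ is integer and $\|c\|_\infty\le q$. The *$q$-bound* of a node is the value of the relaxation with the fixings and all $q$-cuts of the node added, or $-\infty$ if this program is infeasible.

**Definition 2** ($q$-tree). A *$q$-tree* is a binary tree whose root has no fixing, whose internal nodes each branch on an unfixed variable, and whose leaves have $q$-bound at most $\mathrm{OPT}$. The least number of nodes of a $q$-tree is $T_q$.

The case $q=0$ is plain Branch & Bound, and the pattern inequalities are 1-cuts. Separation is free in this model, and the optimal value is known in advance. Reductions that discard solutions by dominance are not covered.

**Definition 3** (Column tree). A *column tree* is defined in the same way, but without cuts and with disjunctions $n_j(x)\le b$ or $n_j(x)\ge b+1$, $b\in\mathbb Z$. Its least number of nodes is $T_{\rm col}$.

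### 2.2 Random model and main result

Fix $M\ge2$. Let $\sigma\in(0,1]$ and a positive integer $R$ depend on $N$, and assume
$$r:=(N/\sigma)^{1/(M+1)}=o(N),\qquad R/r^{M-1}\to\infty. \tag{1}$$
The weights $w_j$ are independent and uniform in $\{1,\dots,R\}$, and $W=\sum_j w_j$. Given the weights, the capacity and the values are independent. The capacity $C$ is uniform in $\{0,\dots,NW-1\}$, and $v_{ij}$ is uniform in $[(1-\sigma)w_j,(1+\sigma)w_j]$.

**Theorem 1.** *For every $M\ge2$ and $\varepsilon\in(0,1)$ there is $K$ such that, under (1) and for $N$ large enough, the following holds with probability at least $1-\varepsilon$.*

1. *For every $0\le q\le r^M/K$, we have $e^{r/K}\le T_q\le e^{Kr}$. At the root, the $q$-cuts close at most a fraction $\varepsilon$ of the integrality gap.*
2. *For every $q\ge Kr^M$, we have $T_q=1$.*
3. *We have $r^{M-1}/K\le T_{\rm col}\le Kr^{M-1}$.*

The theorem follows from **Property 5** and **Theorems 2** to **5**, applied with $\varepsilon/2$.

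**Example 1.** Let $M=2$, $\sigma=1$ and $R=\lceil\sqrt N\rceil$. The tree has $\exp(\Theta(N^{1/3}))$ nodes until the coefficients reach order $N^{2/3}$. The cuts thus need much larger coefficients than the capacity constraint itself. With $\sigma=N^{-2}\log^3N$ and $R=N$, the tree has $\exp(\Theta(N/\log N))$ nodes until the coefficients reach order $(N/\log N)^2$.

The assumption $M\ge2$ is needed. For $M=1$, adding the 1-cut $n_1(x)\le\lfloor C/w_1\rfloor$ gives the integer hull.

From now on all data are divided by $R$, so that $w_j\le1$ and $v_{ij}\le2$. We write
$$u=\sigma/N=r^{-(M+1)},\qquad \gamma=r^2u=r^{1-M}.$$
Informally, moving the column sums by $t$ costs about $t^2u$, and can bring the unused capacity down to about $t^{1-M}$. The two quantities meet at $t=r$.

A *constant* is a positive number depending only on $M$ and $\varepsilon$. All statements about the random model are for $N$ large enough.

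### 2.3 Related results on tree sizes

Exponential lower bounds for Branch & Bound on knapsack problems go back to Jeroslow [12] and Chvátal [5]. Gu, Nemhauser and Savelsbergh [8] construct instances that remain hard with lifted cover inequalities. Hunsaker and Tovey [11] show that Chvátal's random instances, whose weights are exponentially large, remain hard with simple lifted covers. These last two results are the closest to our lower bound, and they concern a specific family of cuts. **Theorem 1** covers all locally valid cuts up to a given coefficient size and allows polynomially bounded weights. It also has matching upper bounds on the tree and on the coefficients. We know of no earlier threshold of this kind.

When each item has its own independent uniform weight and value, the expected integrality gap is $O(\log^2 k/k)$ for $k$ items [14]. Dey, Dubey and Molinaro [6] prove that Branch & Bound then has polynomial size with good probability. The upper bound in **Section 4.3** follows their counting scheme. The same authors [7] obtain a lower bound that survives random perturbation, for a polytope with exponentially many constraints.

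For knapsack polytopes with few distinct weights, Weismantel [16] describes the case of two weights, and Hojny and Roy [10] separate lifted covers in polynomial time. Branching on sums of variables is known to give exponential savings on some instances [1, 17]. **Section 5.2** determines the order of the resulting tree in the present model.

### 2.4 First properties

**Property 1** (Bounded column sums). *For integer vectors $\ell,\ell'$, the polytope $\{x\in\mathcal Q:\ell\le n(x)\le\ell'\}$ has 0-1 vertices.*

*Proof.* Use the non-negative variables $x_{ia}-x_{i,a+1}$, with $x_{i,M+1}=0$. The constraints bound their sums over the groups and over the nested sets $\{(i,a):a\ge j\}$. The incidence matrix of a union of two laminar families is totally unimodular [15]. □

Define the concave function $V(z)=\max\{v\cdot x:x\in\mathcal Q,\ n(x)=z\}$. For integer $z$ in its domain, the maximum is attained at a 0-1 point. By linear programming duality, any $y$ attaining $V(z)$ maximizes $v\cdot x-\pi\cdot n(x)$ over $\mathcal Q$ for some *price vector* $\pi\in\mathbb R^M$.

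**Definition 4** (Generic weights, rounding). Let $\mathcal B_t=\{z\in\mathbb R^M:\|z\|_\infty\le t,\ |w\cdot z|\le t^{1-M}\}$. The vector $w$ is *$\kappa$-generic at scale $t$* if $\kappa\mathcal B_t$ contains no non-zero integer point. It has an *$(h,s)$-rounding* if every $z\in\mathbb R^M$ is the mean of a random integer vector $Z$ that always satisfies $\|Z-z\|_\infty\le h$ and $|w\cdot(Z-z)|\le s$.

**Property 2** (Random weights can be rounded). *Let $0<\kappa\le1\le t$ and $H=M(M/\kappa)^{M-1}$.*

1. *If $t^{M-1}\le R$, then $w$ is $\kappa$-generic at scale $t$ with probability at least $1-M6^M\kappa$.*
2. *If $w$ is $\kappa$-generic at a scale $t\ge M/\max_jw_j$, then it has an $(Ht,Ht^{1-M})$-rounding.*

*Proof.* The first part is proved in **A.1**. For the second, let $w_l$ be the largest weight. The conditions $|z_j|\le t/M$ for $j\ne l$ and $|w\cdot z|\le t^{1-M}$ imply $|z_l|\le t$. Hence $\operatorname{vol}\mathcal B_t\ge2^M/M^{M-1}$.

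By Minkowski's second theorem [4], the product of the successive minima of $\mathcal B_t$ is at most $2^M/\operatorname{vol}\mathcal B_t$. Each minimum is at least $\kappa$, so $(M/\kappa)^{M-1}\mathcal B_t$ contains $M$ linearly independent integer vectors. Write $z$ in this basis and round each coordinate up or down at random, preserving its mean. Then $Z-z\in H\mathcal B_t$. □

## 3 Typical instances

### 3.1 Definitions

Let $C_0=\lfloor C\rfloor$. The reference point below depends on $C_0$ rather than $C$, so the fractional part of $C$ remains available as a source of randomness.

**Definition 5** (Regular data). Let $A\ge1$. The triple $(w,v,C_0)$ is *$A$-regular* if $C_0+1\le NW$ and there are a number $\lambda$ and a 0-1 maximizer $x^0$ of $v\cdot x-\lambda w\cdot n(x)$ over $\mathcal Q$ such that, with $n^0=n(x^0)$:

- **(i)** $w_j\ge1/A$ for all $j$, $1/A\le\lambda\le2$, and $0\le C_0-w\cdot n^0\le M$.
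- **(ii)** For $t\ge\sqrt r$ and $0\le a<b\le M$, no interval of length $tu$ contains $\sum_{j=a+1}^bv_{ij}$ for more than $At$ groups $i$.
- **(iii)** For every integer $t\in[\sqrt r,\sqrt{rN}]$ there are $2M$ disjoint sets $I_j^0,I_j^1$, $1\le j\le M$, of $t$ groups each. Every $i\in I_j^b$ has level $j-1+b$ in $x^0$ and satisfies $|v_{ij}-\lambda w_j|\le Atu$.

The variables $x_{ij}$ with $i\in I_j^0\cup I_j^1$ form a *core of size $t$*.

**Property 3** (Regularity). *For some constant $A$, the data are $A$-regular with probability at least $1-\varepsilon$.*

The proof is in **A.2**. For regular data, fix $\lambda$ and $x^0$ as functions of $(w,v,C_0)$. Define the Lagrangian bound and the reduced cost by
$$U=v\cdot x^0+\lambda(C-w\cdot n^0),\qquad \rho(x)=\sum_{i,j}(v_{ij}-\lambda w_j)(x^0_{ij}-x_{ij}).$$
Then $\rho\ge0$ on $\mathcal Q$, and
$$U-v\cdot x=\lambda\,(C-w\cdot n(x))+\rho(x). \tag{2}$$
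So $U$ bounds the value of the relaxation, and $\Gamma=U-\mathrm{OPT}$ bounds the integrality gap. The function
$$F(z)=\min\{\rho(x):x\in\mathcal Q,\ n(x)=z\}=v\cdot x^0+\lambda w\cdot(z-n^0)-V(z)$$
is convex.

A core has at most one variable per group, located where $x^0$ passes from 1 to 0. Hence, if $x\in[0,1]^{N\times M}$ differs from $x^0$ only on a core of size $t$, then
$$x\in\mathcal Q\quad\text{and}\quad\rho(x)\le Atu\,\|x-x^0\|_1. \tag{3}$$

### 3.2 Quadratic growth of the reduced cost

At a price vector $\pi$, the *profit* of level $a$ in group $i$ is $\sum_{j\le a}(v_{ij}-\pi_j)$. The *margin* of the group is the difference between its two largest profits.

**Property 4** (Quadratic growth). *Let the data be $A$-regular, let $\pi\in\mathbb R^M$, and put $A'=M(M+1)A$ and $A_1=4M^2A'$.*

1. *For $t\ge\sqrt r$, at most $A't$ groups have margin at most $tu$.*
2. *Let $y$ maximize $f(x)=v\cdot x-\pi\cdot n(x)$ over $\mathcal Q$. If $x\in\mathcal Q$ and $D=\|x-y\|_1\ge A_1\sqrt r$, then $f(y)-f(x)\ge D^2u/A_1$.*
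3. *If $t\in[\sqrt r,\sqrt{rN}]$ is an integer and $\|z-n^0\|_\infty\le t$, then $0\le F(z)\le MAt^2u$.*

*Proof.* 1) Such a group has $|\sum_{j=a+1}^b(v_{ij}-\pi_j)|\le tu$ for some $a<b$. Apply (ii) with $2t$ to each of the $M(M+1)/2$ pairs.

2) Take $t=D/(2MA')\ge\sqrt r$. The groups with margin at most $tu$ contribute at most $MA't=D/2$ to $D$. In any other group, $y$ is at the unique best level. The row of $x$ is a convex combination of levels, with some mass $\theta$ on the other levels. This group contributes at most $M\theta$ to $D$ and at least $\theta tu$ to $f(y)-f(x)$. Thus $f(y)-f(x)\ge Dtu/(2M)=D^2u/A_1$.

3) In a core of size $t$, spread the change $z_j-n^0_j$ evenly over $I_j^0$ if it is positive, and over $I_j^1$ otherwise. Then apply (3). □

### 3.3 Order of the gap and isolation of the optimal column sums

**Definition 6** (Typical instance). An instance with $A$-regular data is *typical*, with constants $A,B,\delta$, if:

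- **(iv)** $\delta\gamma\le\Gamma\le B\gamma$.
- **(v)** $\rho(x)>\Gamma+\gamma$ for all $x\in\mathcal Q$ with $\|x-x^0\|_1\ge Br$.
- **(vi)** If $x^*$ is an optimal solution and $x$ is a solution with $n(x)\ne n(x^*)$, then $v\cdot x\le\mathrm{OPT}-\delta\gamma$.

Condition (vi) resembles the winner gap of Beier and Vöcking [2]. Here only solutions with different column sums are compared, and they are separated by a constant fraction of the whole integrality gap.

**Property 5** (Most instances are typical). *For some constants $A,B,\delta$, the instance is typical with probability at least $1-\varepsilon$.*

*Proof.* By **Properties 2** and **3**, there are constants $A,\kappa$ such that, with probability at least $1-\varepsilon/2$, the data are $A$-regular and $w$ is $\kappa$-generic at scale $r$. Condition on such a triple $(w,v,C_0)$. Then $C$ is uniform on $R$ equally spaced points of $[C_0,C_0+1)$. It falls in a given interval of length $\ell$ with probability at most $\ell+1/R$, and $1/R=o(\gamma)$ by (1). The implied constants below do not depend on $\delta$, which is chosen last.

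*Step 1: the upper bound in (iv), and (v).* Change the first coordinate of $n^0$ by $O(1)$ to reach weight $C-H\gamma$, and apply the $(Hr,H\gamma)$-rounding. This gives an integer $Z$ with $0\le C-w\cdot Z\le2H\gamma$ and $\|Z-n^0\|_\infty=O(r)$. By **Properties 1** and **4**, some solution has column sums $Z$ and reduced cost $O(\gamma)$. So $\Gamma=O(\gamma)$ by (2).

Choose a constant $B\ge1$ such that $A(\Gamma+\gamma)\le B\gamma$ and $\Gamma+\gamma<B^2\gamma/A_1$ for all possible $C$. **Property 4** with $\pi=\lambda w$ gives (v). By (2), every solution of value at least $\mathrm{OPT}-\gamma$ satisfies
$$\|n(x)-n^0\|_\infty\le Br,\qquad 0\le C-w\cdot n(x)\le B\gamma. \tag{4}$$
Its column sums therefore lie in the set
$$\Sigma=\{z:\|z-n^0\|_\infty\le Br,\ |w\cdot(z-n^0)|\le M+1\},$$
which does not depend on the fractional part of $C$. Let $\Sigma'$ be $\Sigma$ dilated by a factor 3 about $n^0$. It has volume $O(r^{M-1})$ and contains $\Sigma+[0,1)^M$. Hence $\Sigma$ has $O(r^{M-1})$ integer points.

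*Step 2: the lower bound in (iv).* If $\Gamma<\delta\gamma$, then (2) gives $0\le C-w\cdot z\le A\delta\gamma$ for some integer $z\in\Sigma$. This has probability $O(r^{M-1})(A\delta\gamma+1/R)=O(\delta)+o(1)$.

*Step 3: few differences can violate (vi).* The convex function $F$ lies between $0$ and $O(\gamma)$ on the cube of radius $10Br$ about $n^0$. On the concentric cube of radius $5Br$ it is thus $(B_1\gamma/r)$-Lipschitz for $\|\cdot\|_\infty$, with a constant $B_1\ge1$. Put
$$\psi_\Delta(z)=V(z)-V(z+\Delta)=F(z+\Delta)-F(z)-\lambda w\cdot\Delta.$$

Assume $\delta\le\kappa/(2A)$, and suppose that $x^*$ and $x$ violate (vi). Let $z=n(x^*)$ and $\Delta=n(x)-z\ne0$. By (4), $z\in\Sigma$ and $\Delta\in2B\mathcal B_r$. By **Property 1**, $V(z)=\mathrm{OPT}$ and $v\cdot x\le V(z+\Delta)\le\mathrm{OPT}$. Therefore $|\psi_\Delta(z)|\le\delta\gamma$.

We claim that $\|\Delta\|_\infty\ge c_1r$, where $c_1=\kappa/(2AB_1)$. This is clear if $\|\Delta\|_\infty>\kappa r$. Otherwise genericity gives $|w\cdot\Delta|>\kappa\gamma$, and the claim follows from
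$$\kappa\gamma/A<\lambda|w\cdot\Delta|\le\delta\gamma+B_1\gamma\|\Delta\|_\infty/r.$$

Let $\mathcal D$ be the set of integer points $\Delta\in2B\mathcal B_r$ with $\|\Delta\|_\infty\ge c_1r$. The sets $\Delta+\frac\kappa2\mathcal B_r$ are disjoint by genericity. Comparing volumes gives $|\mathcal D|\le(1+4B/\kappa)^M$.

*Step 4: each difference gives few near ties.* Fix $\Delta\in\mathcal D$. Let $\mathcal Z_\Delta$ be the set of integer $z\in\Sigma$ with $|\psi_\Delta(z)|\le\delta\gamma$, and let $E=\mathcal Z_\Delta+[0,1)^M$. The Lipschitz bound gives $|\psi_\Delta|\le2\delta\gamma$ on $E$.

Take $z\in E$, and let $\pi$ be a price vector for $V(z+\Delta/2)$. The function $g(s)=V(z+s\Delta)-s\,\pi\cdot\Delta$ is finite and concave on $[0,3/2]$, with a maximum at $1/2$. Two points whose column sums differ by $\Delta/2$ are at $\ell_1$-distance at least $c_1r/2$. So **Property 4** gives $g(1/2)-g(1)\ge c_1^2\gamma/(4A_1)$. For $0<\theta\le1/2$, concavity yields
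$$\begin{aligned}\psi_\Delta(z+\theta\Delta)-\psi_\Delta(z)&=[g(\theta)-g(0)]+[g(1)-g(1+\theta)]\\&\ge2\theta\,[g(1/2)-g(1)]\ \ge\ c_2\theta\gamma,\end{aligned}$$
where $c_2=c_1^2/(2A_1)$.

Put $\theta_0=5\delta/c_2$. As $\psi_\Delta$ varies by at most $4\delta\gamma$ on $E$, no two points of $E$ differ by $\theta\Delta$ with $\theta_0\le\theta\le1/2$. The translates $E+k\theta_0\Delta$, for integers $0\le k\le1/(2\theta_0)$, are thus disjoint. They all lie in $\Sigma'$, so
$$|\mathcal Z_\Delta|=\operatorname{vol}E\le2\theta_0\operatorname{vol}\Sigma'=O(\delta r^{M-1}).$$

If (vi) fails, then $0\le C-w\cdot z\le B\gamma$ for some $\Delta\in\mathcal D$ and $z\in\mathcal Z_\Delta$. These sets are fixed by the conditioning, so this event has probability $O(\delta)$. A small constant $\delta$ completes the proof. □

## 4 Cuts with small coefficients

### 4.1 A knapsack with $M$ weight classes

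On a core, the (SMKP) becomes an ordinary knapsack problem with $M$ classes of equal weights. The next property gives two reasons why a cut misses a fractional point. A nearly symmetric cut essentially depends on the class sums only, and these can be rounded. Any other integer cut is weakened by exchanges within a class, and only large coefficients can compensate.

**Property 6** (Points that survive). *Let $m$ be a positive multiple of 8, $0<p\le1/4$ and $s,s'>0$. Suppose that $w$ has an $(m/2,s)$-rounding and a $(pm/2,s')$-rounding. Let $J$ consist of disjoint classes $J_1,\dots,J_M$ of size $2m$, write $x(J_j)=\sum_{e\in J_j}x_e$, and put*
$$X=\Big\{x\in\{0,1\}^J:\sum_jw_jx(J_j)\le C'\Big\}.$$
*Let $\bar x\in[p,1-p]^J$ satisfy $\sum_jw_j\bar x(J_j)\le C'-s$ and $|\bar x(J_j)-m|\le m/4$ for all $j$. Then $\bar x$ satisfies every inequality $c\cdot x\le c_0$ valid for $X$ such that either*

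1. *in each class, all coefficients are equal with at most $m/4$ exceptions, or*
2. *$c$ is integer and $\|c\|_\infty\le pmw_1/(16s')$.*

*Proof.* 1) Let $b_j$ be the common coefficient in $J_j$, and $E_j$ the set of exceptions. Apply the first rounding to the class sums of $\bar x$. It gives $Z$ with $w\cdot Z\le C'$ and $m/4\le Z_j\le7m/4$.

Set each exceptional variable $x_e$ to 1 with probability $\bar x_e$. This puts at most $m/4$ ones in each class, and at least $7m/4$ other variables remain. We can therefore complete $x$ so that $x(J_j)=Z_j$ for all $j$. Then $x\in X$, and
$$c\cdot x=\sum_jb_jZ_j+\sum_j\sum_{e\in E_j}(c_e-b_j)x_e$$
has mean $c\cdot\bar x$. Hence $c\cdot\bar x\le c_0$.

2) We may assume that the first case does not apply. Then in some class no coefficient occurs $7m/4$ times or more. Each of the $m/8$ largest coefficients of this class thus exceeds each of the $m/8$ smallest by at least 1.

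Starting from $\bar x$, add $p/2$ to the former variables and subtract $p/2$ from the latter. This keeps the class sums and raises $c\cdot x$ by at least $pm/16$. Then subtract $s'/(2mw_1)$ from all variables of $J_1$. This lowers the weight by $s'$, and lowers $c\cdot x$ by at most $\|c\|_\infty s'/w_1\le pm/16$. The resulting point $x'$ satisfies $c\cdot x'\ge c\cdot\bar x$. Since $\|c\|_\infty\ge1$, we have $s'/(2mw_1)\le p/32$, so $x'\in[p/4,1-p/4]^J$.

It remains to show that $x'\in\operatorname{conv}X$. Apply the second rounding to the class sums of $x'$. It gives $Z$ with $w\cdot Z\le C'$. Add $(Z_j-x'(J_j))/(2m)$ to every variable of $J_j$, a change of at most $p/4$. The new point lies in $[0,1]^J$ and has integer class sums $Z$. It is therefore a convex combination of 0-1 points with these class sums, all of which belong to $X$. Its mean is $x'$. □

### 4.2 Lower bound on the size of the tree

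Call an inequality *nearly symmetric* if its rows $(c_{i1},\dots,c_{iM})$ coincide for all but at most $r$ groups. Its coefficients may be arbitrary real numbers.

**Theorem 2.** *In the model of **Section 2.2**, there is a constant $K$ such that the following holds with probability at least $1-\varepsilon$. For all $q\le r^M/K$, we have $T_q\ge e^{r/K}$, and the $q$-cuts close at most a fraction $\varepsilon$ of the integrality gap at the root. Both statements remain true if each node also receives all its valid nearly symmetric inequalities.*

*Proof.* Choose $A,B,\delta$ such that the instance is typical with probability at least $1-\varepsilon/3$. Let $\kappa=\varepsilon/(3M6^M)$, with $H$ as in **Property 2**. Since $M\ge2$, we can choose constants $L\ge4$ and then $p\le1/4$ such that
$$2H\Big(\frac L{2H}\Big)^{1-M}\le\frac{\varepsilon\delta}2,\qquad 8A(4M+3)L^2p\le\frac{\varepsilon\delta}2.$$
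Put $m=8\lceil Lr/8\rceil$, so that $Lr\le m\le2Lr$. With probability at least $1-\varepsilon$, the instance is typical and $w$ is $\kappa$-generic at both scales $m/(2H)$ and $pm/(2H)$. The two roundings of **Property 6** then exist, with
$$s=H\Big(\frac m{2H}\Big)^{1-M},\qquad s'=H\Big(\frac{pm}{2H}\Big)^{1-M}.$$
Let $q\le(pm/(2H))^M/(8A)$. This bound has order $r^M$, and it implies $q\le pmw_1/(16s')$.

Fix a core of size $2m$ and put $k=\lfloor pm\rfloor$. Consider a node where at most $k$ core variables are fixed, and where all other fixings agree with $x^0$. We show that it cannot be a leaf.

Start from $x^0$ and impose the fixings. For each core variable that changes, also flip an unfixed core variable of the same column in the opposite direction. The resulting 0-1 point $y$ obeys the fixings, and has $n(y)=n^0$ and $\|y-x^0\|_1\le2k$. At most $2k\le m$ core variables are fixed or flipped. Among the others, choose in each column $j$ a class $J_j$ made of $m$ variables at 0 and $m$ variables at 1.

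Define $\bar x=y$ outside these classes. Inside them, replace 0 by $2p$ and 1 by $1-2p$, which keeps the column sums. Finally shift all variables of $J_1$ equally so that the total weight becomes $C-s$. By (i), the total shift is at most $A(M+1)$.

**Property 6** applies to the knapsack obtained by fixing the variables outside the classes to $y$. All points of this knapsack give solutions obeying the fixings. Hence $\bar x$ satisfies every $q$-cut of the node. Since $r\le m/4$, it also satisfies every valid nearly symmetric inequality. Moreover
$$\|\bar x-x^0\|_1\le2k+4Mpm+A(M+1)\le(4M+3)pm.$$
By (2), (3) and (iv), the point $\bar x$ lies in the relaxation and
$$U-v\cdot\bar x\le2s+2A(4M+3)pm^2u\le\varepsilon\delta\gamma\le\varepsilon\Gamma.$$
The bound of the node is thus at least $\mathrm{OPT}+(1-\varepsilon)\Gamma>\mathrm{OPT}$. At the root this proves the statement on the gap, as $\Gamma$ bounds the integrality gap.

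Now descend from the root of any $q$-tree. Follow both children when the branching variable is in the core, and the child agreeing with $x^0$ otherwise. No leaf is met before $k$ core variables are fixed. So the tree has at least $2^k=e^{\Omega(r)}$ leaves. □

### 4.3 A matching upper bound without cuts

**Theorem 3.** *On a typical instance, Branch & Bound with best-bound node selection and any choice of fractional branching variables has $e^{O(r)}$ nodes. In particular $T_q\le e^{O(r)}$ for all $q\ge0$.*

*Proof.* As in [6], let $G$ be the set of vertices $x$ of $\mathcal Q$ with $\rho(x)\le\Gamma$. Best-bound selection only branches on nodes whose relaxation has value at least $\mathrm{OPT}$ [6, Lemma 1]. By (2), the face of $\mathcal Q$ defined by such a node has a point with $\rho\le\Gamma$, hence a vertex in $G$. Each vertex obeys the fixings of at most $NM$ internal nodes. The tree thus has at most $2NM|G|+1$ nodes.

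Let $\rho_i$ be the margin of group $i$ at the price $\lambda w$. Summing $e^{(\Gamma-\rho(x))/(ru)}$ over the vertices of $\mathcal Q$ gives
$$|G|\le e^{\Gamma/(ru)}\prod_i\big(1+Me^{-\rho_i/(ru)}\big).$$
By (iv), $\Gamma/(ru)\le Br$. By **Property 4**,
$$\sum_ie^{-\rho_i/(ru)}\le\sum_{k\ge1}A'kr\,e^{1-k}\le3A'r.$$
So $|G|\le e^{(B+3MA')r}$. The factor $2NM$ is absorbed because $r\ge N^{1/(M+1)}$. □

## 5 Two ways to obtain a small tree

### 5.1 Cuts with large coefficients

The cuts are obtained by rounding a multiple of the objective. Prices and reduced costs are rounded separately, which preserves optimality among solutions with the same column sums. Condition (vi) handles the other solutions. Rounding with a common random threshold is a standard device, see for instance [3].

**Theorem 4.** *On a typical instance, there are at most $NM+M+1$ valid inequalities with integer coefficients of size $O(r^M)$ which together imply $v\cdot x\le\mathrm{OPT}$.*

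*Proof.* Let $x^*$ be an optimal solution. We first find a constant $c_3$ such that every solution $x$ with $n(x)\ne n(x^*)$ satisfies
$$v\cdot(x^*-x)\ge c_3r^{-M}D,\qquad D=\|x-x^*\|_1. \tag{5}$$
Let $B_2=\max\{2B,\sqrt{8A_1B}\}$. If $D\le B_2r$, then (vi) gives $v\cdot(x^*-x)\ge\delta r^{-M}D/B_2$. Otherwise $\|x-x^0\|_1\ge D/2$, because $\|x^*-x^0\|_1\le Br$ by (2) and (v). Then (2) and **Property 4** give
$$v\cdot(x^*-x)\ge\rho(x)-\Gamma\ge\frac{D^2u}{4A_1}-B\gamma\ge\frac{D^2u}{8A_1}\ge\frac{B_2}{8A_1}r^{-M}D.$$
This proves (5).

By **Property 1**, $x^*$ attains $V(n(x^*))$. Let $\pi$ be a corresponding price vector and put $\Pi_a=\sum_{j\le a}\pi_j$. Let $d_{ia}\ge0$ be the largest profit in group $i$ minus the profit of level $a$. It vanishes at the level $a_i^*$ of $x^*$, and
$$v_{ij}=(\Pi_j-d_{ij})-(\Pi_{j-1}-d_{i,j-1}).$$
Put $\Lambda=2r^M/c_3$. For $\theta\in[0,1)$, write $[t]=\lfloor\Lambda t+\theta\rfloor$ and define
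$$f_i(a)=[\Pi_a]-[d_{ia}],\qquad c^\theta_{ij}=f_i(j)-f_i(j-1).$$
All errors $[t]-\Lambda t$ lie in $(\theta-1,\theta]$. So for $a<b$, the difference $f_i(b)-f_i(a)$ is within 2 of $\Lambda\sum_{j=a+1}^bv_{ij}$. In particular $\|c^\theta\|_\infty\le2\Lambda+2$.

We check that $c^\theta\cdot x\le c^\theta\cdot x^*$ for every solution $x$, with levels $a_i$. If $n(x)=n(x^*)$, each level occurs equally often in both solutions. The terms $[\Pi_a]$ cancel, and
$$c^\theta\cdot(x^*-x)=\sum_i[d_{ia_i}]\ge0.$$
If $n(x)\ne n(x^*)$, the two solutions differ in at most $D$ groups, and (5) gives
$$c^\theta\cdot(x^*-x)\ge\Lambda\,v\cdot(x^*-x)-2D\ge0.$$

The average of $c^\theta$ over $\theta$ is $\Lambda v$, so these inequalities imply $v\cdot x\le\mathrm{OPT}$. At most $NM+M$ non-zero numbers are rounded, and each changes at most once as $\theta$ grows. Hence there are at most $NM+M+1$ distinct inequalities. □

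### 5.2 Branching on column sums

**Theorem 5.** *On a typical instance, $T_{\rm col}=\Theta(r^{M-1})$.*

*Proof.* For the upper bound, branch on $n_1$ until each integer within distance $\lceil Br\rceil$ of $n^0_1$ has its own node. The two outer nodes are leaves by (2) and (v). Repeat with $n_2,\dots,n_{M-1}$, for a total of $O(r^{M-1})$ nodes.

At each remaining node, branch on $n_M$ with $b=\lfloor(C-\sum_{j<M}w_jn_j)/w_M\rfloor$. The child $n_M\ge b+1$ is infeasible. In the other child the capacity constraint is redundant, so its bound is at most $\mathrm{OPT}$ by **Property 1**.

For the lower bound, choose a constant $c_4$ with $MAc_4^2<\delta$. Let $\mathcal C$ be the cube of radius $t=\lfloor c_4r\rfloor$ about $n^0$. By **Property 4** and (iv), $F<\Gamma$ on $\mathcal C$. Let $w_l$ be the smallest weight, and put
$$Y=\{z\in\mathcal C\cap\mathbb Z^M: C<w\cdot z\le C+w_l\}.$$
Any integers $z_j$, $j\ne l$, with $|z_j-n_j^0|\le t/(AM)$ extend to a point of $Y$. Indeed, by (i), the unique suitable $z_l$ satisfies $|z_l-n^0_l|\le(M-1)t/M+A(M+2)\le t$. Thus $|Y|=\Omega(r^{M-1})$.

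The leaves of a column tree define boxes that cover $\mathbb Z^M$. Suppose that one box contains two points of $Y$. It then contains their coordinatewise minimum, whose weight is at most $C$. By convexity it contains some $z\in\mathcal C$ with $w\cdot z=C$. By (2), the bound of this leaf is at least $U-F(z)>\mathrm{OPT}$, a contradiction. So there are at least $|Y|$ leaves. □

## 6 Conclusion

For the random (SMKP) with fixed $M\ge2$, under assumption (1), the coefficient size at which cuts become effective is $\Theta(r^M)$. Below it, cuts do not change the order of the logarithm of the tree size, even when they are separated exactly at every node. Above it, $O(N)$ cuts close the gap at the root. In this model, the integer inequalities left aside in [9] are therefore necessary for a polynomial tree that branches on variables. Branching on column sums avoids the need for them.

The cuts of **Theorem 4** are built from an optimal solution, so a fast procedure producing comparable cuts from a fractional point would be useful. It would also be interesting to let $M$ grow with $N$, and to treat the nested capacity constraints of hydroelectric scheduling.

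## A Proofs of the probabilistic estimates

### A.1 Proof of the first part of Property 2

*Proof.* We count short vectors, in the manner of [13]. If $w$ is not generic, then $\kappa\mathcal B_t$ contains an integer vector $\Delta$ whose entries have greatest common divisor 1. Fix such a vector with $k=\|\Delta\|_\infty\le\kappa t\le R$, and say that $|\Delta_1|=k$.

For an integer $b$, consider the solutions $w'\in\{1,\dots,R\}^M$ of $w'\cdot\Delta=b$. Each is determined by $(w'_2,\dots,w'_M)$, which must satisfy $\sum_{j\ge2}\Delta_jw'_j\equiv b\pmod k$. The left-hand side maps onto $\mathbb Z/k\mathbb Z$, so the congruence has $k^{M-2}$ solutions modulo $k$. There are thus at most $k^{M-2}\lceil R/k\rceil^{M-1}\le(2R)^{M-1}/k$ vectors $w'$.

At most $3Rt^{1-M}$ integers $b$ satisfy $|b|\le\kappa Rt^{1-M}$. Hence
$$\Pr[\Delta\in\kappa\mathcal B_t]\le3\cdot2^{M-1}t^{1-M}/k.$$
At most $2M(3k)^{M-1}$ integer vectors have norm $k$. The probability of failure is therefore at most
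$$M6^Mt^{1-M}\sum_{1\le k\le\kappa t}k^{M-2}\le M6^M\kappa^{M-1}\le M6^M\kappa.\qquad\square$$

### A.2 Proof of Property 3

*Proof.* Let $\alpha=\varepsilon/(M+3)$. With probability at least $1-(M+2)\alpha-o(1)$, all weights are at least $\alpha$ and $\alpha NW\le C_0\le(1-\alpha)NW$. Condition on such $w$ and $C_0$. In particular $C_0+1\le NW$. Write $v_{ij}=w_j(1+\sigma\zeta_{ij})$, with the $\zeta_{ij}$ independent and uniform in $[-1,1]$.

We use $O(N)$ Chernoff bounds, each failing with probability $e^{-\Omega(\sqrt r)}$. Since $r\ge N^{1/(M+1)}$, they all hold with probability $1-o(1)$.

*Condition (i).* For $\mu\in[-1,1]$, give each group the lowest level $a$ maximizing $\sum_{j\le a}w_j(\zeta_{ij}-\mu)$. The total weight is a non-increasing, right-continuous step function of $\mu$. Almost surely it goes from $NW$ to 0, and no two groups change level at the same $\mu$. Its jumps are then at most $W\le M$. Let $\mu_0$ be the least $\mu$ with weight at most $C_0$, let $x^0$ be the corresponding point, and put $\lambda=1+\sigma\mu_0$. Then $0\le C_0-w\cdot n^0\le M$.

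Put $\eta=\alpha/(4M)$. A group has some $\zeta_{ij}\ge1-2\eta$ with probability at most $\alpha/4$, so at most $\alpha N/2$ groups do. The same holds for $\zeta_{ij}\le-1+2\eta$. If $\mu_0>1-2\eta$, the weight of $x^0$ would be at most $\alpha NW/2<C_0-M$. If $\mu_0<-1+2\eta$, it would be at least $(1-\alpha/2)NW>C_0$. Hence $|\mu_0|\le1-2\eta$ and $2\eta\le\lambda\le2$.

*Condition (ii).* Each sum $\sum_{j=a+1}^bv_{ij}$ has density at most $1/(2\sigma\alpha)$, on an interval of length at most $2\sigma M$. Cover this interval by $O(N)$ consecutive cells of length $\sqrt r\,u$. A cell receives at most $\sqrt r/(2\alpha)$ groups on average, hence at most $\sqrt r/\alpha$ by the Chernoff bound. An interval of length $tu$ meets at most $3t/\sqrt r$ cells. So (ii) holds when $A\ge3/\alpha$.

*Condition (iii).* Say that group $i$ has *type $j$* if
$$\zeta_{il}>1-\eta\ \text{ for } l<j,\qquad|\zeta_{ij}|\le1-\eta,\qquad\zeta_{il}<-1+\eta\ \text{ for } l>j.$$
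A group has at most one type. A group of type $j$ has level $j-1$ in $x^0$ if $\zeta_{ij}<\mu_0$, and level $j$ if $\zeta_{ij}>\mu_0$.

Cut $[-1+\eta,1-\eta]$ into cells of length $\sqrt r/N$, discarding the remainder. For each $j$, a cell contains $\zeta_{ij}$ for $2c_5\sqrt r$ groups of type $j$ on average, where $c_5=(\eta/2)^{M-1}/4$. By the Chernoff bound it does so for at least $c_5\sqrt r$ groups.

Let $t\in[\sqrt r,\sqrt{rN}]$. As $t/N\le\sqrt{r/N}\to0$, the intervals $(\mu_0-At/N,\mu_0)$ and $(\mu_0,\mu_0+At/N)$ lie in $[-1+\eta,1-\eta]$. Each contains at least $(A-2)t/\sqrt r$ cells, and so provides at least $t$ groups of type $j$ when $A\ge2+1/c_5$. Choose $I_j^0$ and $I_j^1$ among these groups. They satisfy $|v_{ij}-\lambda w_j|=\sigma w_j|\zeta_{ij}-\mu_0|\le Atu$.

A large enough constant $A$ gives (i), (ii) and (iii). □
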